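# Optimal Finite-time Bounds for Covariance Matrix Adaptation from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution strategies with covariance matrix adaptation minimize a function on $\mathbb R^d$ using only the order of its values. Experiments suggest that they learn the inverse Hessian in about $d^2$ evaluations and then converge as fast as on a sphere. We prove both properties for the two-sample natural evolution strategy with the one-fifth success rule. On a convex quadratic with condition number $\kappa$, it learns the Hessian to constant condition number in $O(d^2\log\kappa)$ comparisons and reaches accuracy $\varepsilon$ in $O(d^2\log\kappa+d\log(1/\varepsilon))$ comparisons. A poor initial step size adds only a logarithmic term. Up to constant factors, no comparison-based method learns the Hessian faster or has a better linear rate. The same rate holds from any initial state on every strongly convex function with Lipschitz Hessian, after an explicit polynomial burn-in. The learning rates depend on $d$ alone.

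## 1 Introduction

We study the minimization of $f:\mathbb R^d\to\mathbb R$, $d\ge2$, when one can only ask which of two points has the smaller value. The algorithm keeps a point $m_n$ and an invertible matrix $A_n$. At iteration $n$ it draws independent vectors $a_n,b_n\sim\mathcal N(0,I)$ and makes two comparisons:

1. $S_n=1$ if $f(m_n+A_n(b_n+a_n))\le f(m_n+A_n(b_n-a_n))$, and $S_n=-1$ otherwise;
2. $\chi_n=1$ if $f(m_n+\alpha S_nA_na_n)<f(m_n)$, and $\chi_n=0$ otherwise.

With fixed learning rates $\alpha,\zeta,\eta>0$, the update is
$$
\begin{aligned}
m_{n+1}&=m_n+\alpha\chi_nA_ng_n, & g_n&=S_na_n,\\
A_{n+1}&=A_n\exp\big(\tfrac12\{\eta G_n+\zeta(\chi_n-\tfrac15)I\}\big),\quad & G_n&=S_n(a_nb_n^\top+b_na_n^\top).
\end{aligned}\tag{1}
$$
The vectors $z_\pm=(b_n\pm g_n)/\sqrt2$ are the better and the worse of two independent Gaussian samples, and $G_n=z_+z_+^\top-z_-z_-^\top$. Thus $(g_n,G_n)$ is, up to constants, the natural gradient of the exponential natural evolution strategy (xNES; Wierstra et al., 2014) with population size two. The second comparison implements the one-fifth success rule of Rechenberg (1973). The choice $\alpha\ll1$ is known as rescaled mutation (Beyer, 1998). An iteration takes $O(d^2)$ arithmetic operations.

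Evolution strategies (ES) that adapt a full covariance matrix, notably xNES and CMA-ES (Hansen and Ostermeier, 2001), are standard tools in black-box optimization and policy search. Their appeal is that ill-conditioning appears to cost only an initial adaptation period. Glasmachers and Krause (2022) describe the analysis of such methods as a long-standing open problem. We address its quantitative form: can an ES that sees only comparisons achieve the rate of the sphere on ill-conditioned problems, and how long must it adapt first?

Without covariance adaptation the picture is fairly complete. The (1+1)-ES takes $\Theta(d\log(1/\varepsilon))$ iterations on the sphere (Akimoto et al., 2018) and slows down with the condition number (Jägersküpper, 2006). Morinaga et al. (2021) obtained the rate $\lambda_{\min}(H)/\operatorname{tr}H$ for quadratics with Hessian $H$. Akimoto et al. (2022) allow a varying covariance matrix, but impose a bound on its condition number.

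For adapted covariances, Stich et al. (2016), Ye and Zhang (2019) and Glasmachers and Krause (2022) proved that the Hessian is learned. Their updates use numerical function values. Akimoto (2012) analyzed an idealized natural gradient iteration. For CMA-ES on ellipsoidal functions, Gissler (2024) established linear convergence and learning of the inverse Hessian through the ergodicity of a normalized Markov chain; see also Gissler et al. (2024). To our knowledge, that approach gives no explicit dimension dependence for the rate or the adaptation time. Gissler (2026) transfers linear convergence of a step-size adaptive ES from quadratics to a neighborhood of a nondegenerate minimum.

Outside the ES literature, the factor multiplying $\log(1/\varepsilon)$ in global comparison bounds grows with the condition number (Jamieson et al., 2012; Saha et al., 2021) or is of order $d^2$ (Zhang and Li, 2024). On exact quadratics one can also build a preconditioner by dedicated line searches, as in Powell (1964).

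**Contributions and organization of the paper.** We show that (1) converges as $e^{-cn/d}$, with $c$ independent of $f$ and $d$, on every strongly convex function with Lipschitz Hessian. The initial state is arbitrary, and there are no restarts, projections or bounds on the covariance matrix. On quadratics, the Hessian is learned in $O(d^2\log\kappa)$ iterations. Both the rate and this learning time are optimal among all comparison-based algorithms. We know of no earlier proof of either bound for a rank-based ES with covariance adaptation. The results concern the recursion (1), and do not cover CMA-ES or xNES with their default parameters.

Section 2 states the assumptions and defines three potential functions. Section 3 contains the upper bounds and Section 4 the lower bounds. Notation is collected in Appendix A, and the remaining appendices contain the proofs.

## 2 Local model and potential functions

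**Assumptions.** We make one assumption on the objective and one on the learning rates.

**A1.** The function $f$ is $C^2$. There are a matrix $H\succ0$ and a number $L\ge0$ such that, for all $x,y$,
$$\nabla^2f(x)\succeq H,\qquad \|H^{-1/2}\{\nabla^2f(x)-\nabla^2f(y)\}H^{-1/2}\|\le L\,|H^{1/2}(x-y)|.$$

**A2.** $\alpha=\gamma d^{-1/2}$, $\zeta=\gamma d^{-1}$ and $\eta=\gamma^2d^{-3/2}$, where $0<\gamma\le\gamma_0$ and $\gamma_0$ is a sufficiently small absolute constant.

Quadratics satisfy A1 with $L=0$. The algorithm uses neither $H$ nor $L$, and is unchanged if $f$ is composed with a strictly increasing function. It also commutes with linear changes of variables, so we take $H=I$ from now on. Let $x^\star$ be the minimizer.

**The quadratic model.** To a state $(m,A)$ we attach
$$v=A^\top\nabla f(m),\qquad M=A^\top\nabla^2f(m)A,\qquad \Delta=f(m)-f(x^\star).$$
Let $\mu_1\ge\dots\ge\mu_d>0$ be the eigenvalues of $M$, and put
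$$\tau=\operatorname{tr}M,\qquad F=\|M\|_{\rm F},\qquad \kappa=\mu_1/\mu_d,\qquad \mathcal E=\Delta+\tau.$$
These quantities do not depend on the choice of coordinates. By A1,
$$|f(m+Az)-f(m)-v^\top z-\tfrac12z^\top Mz|\le L|Az|^3/6.\tag{2}$$
Set $u=\|A\|_{\rm F}^2\le\tau$ and $\rho=L\sqrt u/\eta$. We call a state *regular* if $\rho\le1$. For a quadratic, all states are regular.

If $f$ were equal to its model in (2), the two comparisons would return
$$S^\circ=-\operatorname{sign}(a^\top w),\qquad \chi^\circ=\mathbf 1\{p(S^\circ a)<0\},$$
where $w=v+Mb$ and $p(x)=\alpha v^\top x+\alpha^2x^\top Mx/2$. We write $g^\circ,G^\circ$ for the corresponding values of $g,G$.

**Measuring the shape.** The matrix $A_n$ is a product of dependent random matrices. We control it through one-step estimates for a smooth substitute for the operator norm, as Huang et al. (2022) and Durmus et al. (2022) do with Schatten norms. A Schatten norm would cost a factor $\log d$ here. We use instead a version of the barrier of Batson et al. (2012) and Srivastava and Vershynin (2013). For $P\succ0$, let
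$$\sigma(P)=\min\{x>\|P\|:\operatorname{tr}(I-P/x)^{-1}\le2d\}.$$
This is an increasing function of the eigenvalues, homogeneous of degree one, with $\|P\|\le\sigma(P)\le2\|P\|$. The shape potential is
$$K=\log\sigma(M)+\log\sigma(M^{-1}),\qquad \log\kappa\le K\le\log(4\kappa).$$

**Proposition 1.** *Assume A2 and let $P\succ0$. There is a matrix $\Pi\succeq0$ of unit trace, diagonal in every eigenbasis of $P$, with*
$$\operatorname{tr}(\Pi P)\ge\|P\|/2,\qquad \operatorname{tr}(\Pi P^{-1})\le2/\|P\|,$$
*such that for $t=\pm\eta$ and either value of $S$,*
$$\log\sigma(e^{tG/2}Pe^{tG/2})-\log\sigma(P)\le t\operatorname{tr}(\Pi G)+\eta d^{-1/2}r.$$
*Here $r=r(P,a,b)\ge0$ satisfies $\mathbb Er\lesssim\gamma^2$, $\|r\|_4\lesssim\sqrt d$ and $\|r\|_\psi\lesssim d$.*

The proof is in Appendix B.1, and $\|\cdot\|_\psi$ denotes the sub-exponential norm.

**Measuring the step size and the progress.** When $|v|\gg F$, the first comparison is decided by the gradient and says little about curvature. The potential
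$$U=\log(1+|v|^2/F^2)$$
accounts for the time spent in such states. Progress is measured by
$$\Psi=\log D+L^2\Delta,\qquad D=\min(\Delta,L^{-2})+\theta\tau,\qquad \theta=c_1\gamma/20,$$
where $c_1\in(0,1)$ is the absolute constant of Proposition 2 below, and $L^{-2}=\infty$ if $L=0$. Since $\log x\le x$,
$$\log(\theta\mathcal E/2)\le\Psi\le\log\mathcal E+L^2\Delta.\tag{3}$$

## 3 Finite-time High-probability Bounds

A subscript $n$ refers to the state $(m_n,A_n)$. The constants $c_\gamma,C_\gamma,C'_\gamma>0$ depend only on $\gamma$.

**Theorem 1.** *Assume A1 and A2. For any initial state and $\delta\in(0,1)$, set*
$$n_0=C_\gamma\big\{d^2\log(2\kappa_0)+dU_0+d\log(1/\delta)+d^5L^2\mathcal E_0/\delta\big\}.$$
*With probability at least $1-\delta$, simultaneously for all $n\ge0$,*
$$f(m_n)-f(x^\star)\le\mathcal E_n\le\mathcal E_0\exp\{-c_\gamma(n-n_0)/d\}.\tag{4}$$
*In particular, $\limsup_n n^{-1}\log\{f(m_n)-f(x^\star)\}\le-c_\gamma/d$ almost surely.*

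**Theorem 2.** *In the setting of Theorem 1, for each $n\ge C_\gamma'n_0$, with probability at least $1-\delta$,*
$$\operatorname{cond}\big(A_n^\top\nabla^2f(x^\star)A_n\big)\le C'_\gamma\,\delta^{-C'_\gamma/d}.$$

For $\delta\ge e^{-d}$, Theorem 2 says that $A_nA_n^\top$ lies within a constant factor, in the Loewner order, of a multiple of $\nabla^2f(x^\star)^{-1}$. The objective enters both theorems only through $\mathcal E_0$ and the burn-in $n_0$. The last term of $n_0$ pays for the variation of the Hessian. We have not optimized its dependence on $d$ or $\delta$.

For a quadratic this term vanishes, and $|v|^2\le2\mu_1\Delta$ gives $U\le\log(1+2\sqrt d\,\Delta/\tau)$. Theorem 1 then takes the following form.

**Corollary 1.** *Assume A2, let $f$ be a strictly convex quadratic, let $m_0\ne x^\star$, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, we have $\Delta_n\le\varepsilon\Delta_0$ for all*
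$$n\ge C'_\gamma\big\{d^2\log(2\kappa_0)+d\,|\log(\Delta_0/\tau_0)|+d\log(1/(\varepsilon\delta))\big\}.$$

If the initial covariance is isotropic in the original coordinates, then $\kappa_0$ is the condition number of $f$. For the (1+1)-ES, the bound of Morinaga et al. (2021) multiplies $\log(1/\varepsilon)$ by $\operatorname{tr}H/\lambda_{\min}(H)$, which can be of order $d\kappa_0$. In Corollary 1 the cost of conditioning is additive and logarithmic.

**Outline of the proofs.** Consider one iteration from a fixed state, and use primes for quantities after the update. We first couple the true comparisons with those of the model. Gissler (2026) uses a coupling with the quadratic model at the minimizer; our model is recentered at every iteration. Put $\ell=\alpha|v|+\alpha^2\tau$.

**Proposition 2.** *Assume A1 and A2. There is an absolute constant $c_1\in(0,1)$ such that, in every regular state:*

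*(a) $\mathbb P\{(S,\chi)\ne(S^\circ,\chi^\circ)\}\lesssim\gamma d^{-2/3}$;*

*(b) if $|v|\ge100\alpha\tau$, then $\mathbb E\chi\ge3/10$;*

*(c) if $\mathbb E\chi>1/8$, then $\mathbb P(\Delta-\Delta'\ge c_1\ell)\ge1/10$.*

Next we bound the drift of each potential. Let $\nu=\sqrt d\,\mu_1/F\ge1$ and $\beta=\sqrt d\,\mu_d/F\le1$, so that $\kappa=\nu/\beta$.

**Proposition 3.** *Assume A1 and A2. In every state there are random variables*
$$Y_K\ge\frac{\sqrt d}{\eta}(K'-K),\qquad Y_U\ge\frac{U'-U}{\zeta},\qquad Y_\Psi\ge\frac{\Psi'-\Psi}{\zeta},$$
*each satisfying $\|Y\|_4\lesssim\sqrt d+\rho$ and $\|Y\|_\psi\lesssim d+\rho$. If the state is regular, then for absolute constants $c,C>0$,*
$$
\begin{aligned}
\mathbb EY_K&\le-c\nu\mathbf 1\{|v|\le F\}+C\sqrt\beta+C\gamma^{3/4},\\
\mathbb EY_U&\le-c\mathbf 1\{|v|>F\}+C\gamma^{3/4},\\
\mathbb EY_\Psi&\le-c\beta\mathbf 1\{|v|\le F\}+C\gamma.
\end{aligned}\tag{5}
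$$

Thus some potential decreases in every regular state. If $|v|>F$, the step size grows. Otherwise, the shape improves when $\beta$ is small and $\Psi$ decreases when it is not. The last ingredient limits the total effect of irregular states.

**Proposition 4.** *Under A1 and A2, $\sum_{n\ge0}\mathbb Eu_n\lesssim\gamma^{-2}d^{3/2}\mathcal E_0$.*

Summability of squared step sizes is a familiar device in direct search; see Gratton et al. (2015). Propositions 2–4 are proved in Appendices B.2–B.4. Appendix B.5 combines them by an exponential drift argument in the style of Hajek (1982).

## 4 Lower Bounds for Comparison-based Algorithms

Consider any randomized algorithm that adaptively chooses $n$ pairs $(x,y)$ and observes the sign of $f(x)-f(y)$. It returns a point $\hat x$ or an invertible matrix $\hat A$.

**Theorem 3.** *(a) For every $\varepsilon\in(0,1)$ there is a function $f(x)=|x-x^\star|^2/2$ for which*
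$$\mathbb P\{f(\hat x)\le\varepsilon f(0)\}\le3^n\varepsilon^{d/2}.$$
*(b) For all $\kappa_*\ge1$ and $\kappa\ge256\kappa_*^4$, there is a function $f(x)=x^\top Hx/2$ with $H\succ0$ and $\operatorname{cond}(H)\le\kappa$ for which*
$$\mathbb P\{\operatorname{cond}(\hat A^\top H\hat A)\le\kappa_*\}\le3^n\kappa^{-\lfloor d^2/4\rfloor/8}.$$

Part (a) is the counting bound of Teytaud and Gelly (2006). It shows that the rate in Theorem 1 is optimal up to a constant. Part (b) applies the same principle to Hessians, and shows that the learning time $d^2\log\kappa$ in Theorem 2 is optimal too. We do not claim that $d^2\log\kappa$ comparisons are necessary for an algorithm that only has to minimize $f$. The proof is in Appendix C.

## Appendix A. Notations and Constants

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\operatorname{cond}(T)=\|T\|\|T^{-1}\|$. For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\|X\|_\psi=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$. The symbol $O_\psi(x)$ denotes a variable with $\|X\|_\psi\lesssim x$. Its $L^q$ norm is then $\lesssim x$ for each fixed $q$.

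The constants $c,C$ and those hidden in $\lesssim$ are absolute; in particular they do not depend on $\gamma$. Those hidden in $\lesssim_\gamma$ depend only on $\gamma$. The constant $\gamma_0$ is chosen last. For one iteration we put
$$W=aa^\top+bb^\top,\qquad R=\operatorname{tr}W,\qquad \xi=R\,\mathbf 1\{R>8d\}.$$
We repeatedly use $u\le\tau\le\sqrt dF$ and the following consequences of A2:
$$\alpha^2=\gamma\zeta,\qquad \alpha/\zeta=\sqrt d,\qquad \eta\le\gamma\zeta,\qquad \eta d=\gamma^2/\sqrt d.$$
Lemmas 1 and 2, used throughout, are in Appendix D.

## Appendix B. Upper bounds

### B.1 Proof of Proposition 1

By homogeneity, assume $\sigma(P)=1$. Put $B=P(I-P)^{-1}$. Then $I+B=(I-P)^{-1}$ and $\operatorname{tr}B=d$, so $\operatorname{tr}B^2\ge d$ and $\|B\|\ge1$. Define
$$z=\operatorname{tr}(B+B^2)\ge2d,\qquad \Pi=(B+B^2)/z.$$
We have $\operatorname{tr}(\Pi P)=\operatorname{tr}(B^2)/z\ge1/2$ and $\operatorname{tr}(\Pi P^{-1})=(2d+z)/z\le2$. As $\|P\|\le1$, these are the required trace bounds.

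Let $Q=\operatorname{tr}(\Pi W)$ and $T=\operatorname{tr}((I+B)W)\ge R$. Since $z\ge\|B\|(1+\|B\|)$, we have $\|B\|\Pi\preceq B$, and therefore
$$Q\le\|B\|Q\le T.\tag{6}$$

Suppose first that $\eta T\le1/54$. By Lemma 2, $e^{tG}\preceq I+X_0$ with $X_0=tG+\eta^2RW$. We can write $X_0=[a\ b]\,\Theta\,[a\ b]^\top$, where $\Theta$ is a $2\times2$ matrix with $\|\Theta\|\le2\eta$. Set
$$\vartheta=t\operatorname{tr}(\Pi G)+54\eta^2TQ,\qquad X=(1-\vartheta)X_0-\vartheta I,\qquad N=B^{1/2}XB^{1/2}.$$
Then $|\vartheta|\le2\eta Q\le1/27$. Using (6), we obtain
$$
\begin{aligned}
\|N\|&\le(1+|\vartheta|)2\eta T+|\vartheta|\|B\|\le5\eta T\le1/2,\\
\operatorname{tr}(\Pi X)&\le\eta^2RQ+2\eta Q|\vartheta|-54\eta^2TQ\le-49\eta^2TQ,\\
\operatorname{tr}(\Pi XBX)&\le4\|B^{1/2}X_0\Pi^{1/2}\|_{\rm F}^2+2\vartheta^2\|B\|\le24\eta^2TQ.
\end{aligned}
$$

Consider $\tilde P=P^{1/2}(I+X)P^{1/2}\succeq(1-\vartheta)P^{1/2}e^{tG}P^{1/2}$. It satisfies
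$$I-\tilde P=(I-P)^{1/2}(I-N)(I-P)^{1/2}\succ0.$$
Since $(I-N)^{-1}\preceq I+N+2N^2$,
$$\operatorname{tr}(I-\tilde P)^{-1}\le2d+z\{\operatorname{tr}(\Pi X)+2\operatorname{tr}(\Pi XBX)\}\le2d.$$
Hence $\sigma(\tilde P)\le1$. The matrices $e^{tG/2}Pe^{tG/2}$ and $P^{1/2}e^{tG}P^{1/2}$ have the same spectrum, so
$$\log\sigma(e^{tG/2}Pe^{tG/2})\le-\log(1-\vartheta)\le\vartheta+\vartheta^2\le t\operatorname{tr}(\Pi G)+58\eta^2TQ.$$

On the event $\mathcal B=\{\eta T>1/54\}$, the left side is at most $\eta R\le t\operatorname{tr}(\Pi G)+2\eta R$. We may therefore take
$$r=58\eta\sqrt d\,TQ\,\mathbf 1_{\mathcal B^c}+2\sqrt d\,R\,\mathbf 1_{\mathcal B}.$$

By Lemma 1(a), $T=O_\psi(d)$ and $Q=O_\psi(1)$. The first term of $r$ has mean $\lesssim\eta d^{3/2}=\gamma^2$ and is at most $2\sqrt d\,Q$. For the second term, Markov's inequality gives $\mathbb P(\mathcal B)\lesssim(\eta d)^{24}$. Its $L^4$ norm is thus $\lesssim d^{3/2}(\eta d)^3=\gamma^6$. It is also at most $2\sqrt d\,\xi+Cd^{3/2}\eta T=O_\psi(d)$. ∎

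### B.2 Proof of Proposition 2

(a) By (2), the difference tested in the first comparison is within $e_1$ of $2a^\top w$. The difference tested in the second is within $e_2$ of $p(g)$. Here
$$e_1=\tfrac L6\{|A(b+a)|^3+|A(b-a)|^3\},\qquad e_2=\tfrac L6\alpha^3|Aa|^3.$$
Regularity gives $Lu^{3/2}\le\eta\tau$. Hence $\|e_1\|_6\lesssim\eta\sqrt dF$ and $\|e_2\|_3\lesssim\alpha\eta\ell$.

Conditioning on $b$ and using Lemma 1(b), we get $\mathbb E|a^\top w|^{-3/4}\lesssim F^{-3/4}$. Also $\|p(a)\|_2\ge\max(\alpha|v|,\alpha^2\tau/2)\ge\ell/3$, so Lemma 1(d) gives $\mathbb E|p(a)|^{-3/8}\lesssim\ell^{-3/8}$. Hölder's inequality with exponents $9$ and $9/8$ yields
$$
\begin{aligned}
\mathbb P(2|a^\top w|\le e_1)&\le\mathbb E(e_1/|a^\top w|)^{2/3}\lesssim(\eta\sqrt d)^{2/3}\le\gamma d^{-2/3},\\
\mathbb P(|p(\pm a)|\le e_2)&\le\mathbb E(e_2/|p(a)|)^{1/3}\lesssim(\alpha\eta)^{1/3}=\gamma d^{-2/3}.
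\end{aligned}
$$
Outside these three events, $(S,\chi)=(S^\circ,\chi^\circ)$.

(b) Let $\mathsf N$ be the standard normal distribution function. The density of $g^\circ$ with respect to $\mathcal N(0,I)$ is
$$x\mapsto2\,\mathbb P(x^\top w<0)=2\,\mathsf N(-v^\top x/|Mx|).\tag{7}$$
It is at least one wherever $p(x)<0$. If $|v|\ge100\alpha\tau$, it follows that
$$\mathbb E\chi^\circ\ge\tfrac12\mathbb P\big(|v^\top a|>\tfrac\alpha2a^\top Ma\big)\ge\tfrac12\big\{1-\mathbb P(|v^\top a|\le\tfrac{|v|}{10})-\mathbb P(a^\top Ma\ge20\tau)\big\}\ge\tfrac25.$$
Now apply (a) with $\gamma_0$ small.

(c) By Lemma 1(d) and Markov's inequality,
$$\mathbb P\{|f(m+\alpha Ag)-f(m)|<c_1\ell\}\le2\mathbb P(|p(a)|<2c_1\ell)+\mathbb P(e_2>c_1\ell)\lesssim\sqrt{c_1}+\gamma^3/c_1.$$
Choose $c_1$, and then $\gamma_0$, so that this probability is at most $1/40$. The claim follows from $1/8-1/40=1/10$. ∎

By Hölder's inequality, (a) has the following consequence. In a regular state, if $\|X\|_4\lesssim1$, then
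$$\sqrt d\;\mathbb E\big[|X|\,\mathbf 1\{(S,\chi)\ne(S^\circ,\chi^\circ)\}\big]\lesssim\gamma^{3/4}.\tag{8}$$

### B.3 Proof of Proposition 3

We use coordinates in which $M$ is diagonal. Put
$$\bar\chi=\chi-\tfrac15,\qquad \Xi=\eta G+\zeta\bar\chi I,\qquad \bar M=e^{\Xi/2}Me^{\Xi/2},\qquad h=L\alpha|Aa|=O_\psi(\alpha\eta\rho).$$
Since $L|m'-m|\le h$ and $\nabla^2f\succeq I$, assumption A1 gives
$$(1+h)^{-1}\bar M\preceq M'\preceq(1+h)\bar M.\tag{9}$$

**The potential $K$.** Apply Proposition 1 to $M$ with $t=\eta$, and to $M^{-1}$ with $t=-\eta$. Denote the resulting objects by $\Pi_\pm$ and $r_\pm$. Scalar factors cancel in $K$, so by (9) we may take
$$Y_K=\sqrt d\operatorname{tr}\{(\Pi_+-\Pi_-)G\}+r_++r_-+2\sqrt d\,h/\eta.$$
The last term is $O_\psi(\gamma\rho)$, and $|\operatorname{tr}(\Pi_\pm G)|\le\operatorname{tr}(\Pi_\pm W)=O_\psi(1)$. This gives the norm bounds. In a regular state, (8) lets us replace $G$ by $G^\circ$ in $\mathbb EY_K$ at a cost $C\gamma^{3/4}$.

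Since $\mathbb E[g^\circ\mid b]=-\sqrt{2/\pi}\,w/|w|$, we have
$$\mathbb EG^\circ_{jj}=-\sqrt{8/\pi}\;q_j,\qquad q_j=\mathbb E[b_jw_j/|w|].$$
We claim that
$$c\,\frac{\mu_j}F\mathbf 1\{|v|\le F\}\le q_j\le\mu_j\,\mathbb E|w|^{-1}.\tag{10}$$

Let $R_j^2=\sum_{k\ne j}w_k^2$, which is independent of $b_j$, and let $\phi(x)=x(x^2+R_j^2)^{-1/2}$. Then $w_j/|w|=\phi(w_j)$ and $\phi'(x)=R_j^2(x^2+R_j^2)^{-3/2}$. Gaussian integration by parts gives $q_j=\mu_j\mathbb E\phi'(w_j)$. This proves the upper bound and shows that $q_j\ge0$.

For the lower bound, suppose $|v|\le F$. By symmetry of $b_j$,
$$q_j=\tfrac12\mathbb E\big[|b_j|\{\phi(v_j+\mu_j|b_j|)-\phi(v_j-\mu_j|b_j|)\}\big].$$
The difference in braces is nonnegative. As $\mathbb ER_j^2\le2F^2$, we have $\mathbb P(R_j\le4F)\ge7/8$. There are two cases.

- If $\mu_j\ge F/2$, then on $\{|b_j|\ge4,\ R_j\le4F\}$ the difference is at least $2\phi(F)\ge2/\sqrt{17}$. Hence $q_j\ge c\ge c\mu_j/F$.
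- If $\mu_j<F/2$, then $\sum_{k\neq j}\mu_k^2\ge3F^2/4$, and Lemma 1(b) gives $\mathbb P(cF\le R_j\le4F)\ge3/4$ for a small $c$. On this event $\phi'\gtrsim1/F$ throughout $[-2F,2F]$. Restricting to $1\le|b_j|\le2$ gives $q_j\gtrsim\mu_j/F$.

This proves (10). Recall that $\operatorname{tr}(\Pi_+M)\ge\mu_1/2$ and $\operatorname{tr}(\Pi_-M)\le2\mu_d$. With Lemma 1(c), we conclude that
$$\sqrt d\,\mathbb E\operatorname{tr}(\Pi_+G^\circ)\le-c\nu\mathbf 1\{|v|\le F\},\qquad -\sqrt d\,\mathbb E\operatorname{tr}(\Pi_-G^\circ)\lesssim\frac{\sqrt d\,\mu_d}{(\sqrt d\,\mu_dF)^{1/2}}=\sqrt\beta.$$
The first line of (5) follows.

**The potential $U$.** Let $s^2=|v|^2+F^2$, $\tilde v=v+\alpha\chi Mg$ and $\bar F=\|\bar M\|_{\rm F}$. Taylor's formula for $\nabla f$ gives
$$v'=e^{\Xi/2}(\tilde v+e_3),\qquad |e_3|\le L\|A\|\alpha^2|Aa|^2.$$
In particular, $|e_3|/F=O_\psi(\gamma\zeta\rho)$. We have $\bar F\ge e^{-\|\Xi\|}F$ and $\|\Xi\|\le1+\eta\xi$. Using (9) and the inequality $1+(x+y)^2\le(1+x^2)(1+y)^2$ for $x,y\ge0$, we get
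$$U'\le\log\big(1+|e^{\Xi/2}\tilde v|^2/\bar F^2\big)+2h+3\eta\xi+C|e_3|/F.\tag{11}$$

We bound the denominator and the numerator separately. Write $M$ in an eigenbasis of $G$, whose eigenvalues we call $\lambda_j$. Jensen's inequality with weights $M_{jk}^2/F^2$ gives
$$\bar F^2=e^{2\zeta\bar\chi}\sum_{j,k}M_{jk}^2e^{\eta(\lambda_j+\lambda_k)}\ge e^{2\zeta\bar\chi}F^2\exp\{2\eta\operatorname{tr}(M^2G)/F^2\}.$$
The last exponent is $O_\psi(\eta)$. Next, $\tilde v^\top W\tilde v\le2v^\top Wv+2\alpha^2R|Ma|^2$. So Lemma 2 and $16\eta d\le1$ give
$$\tilde v^\top e^{\eta G}\tilde v\le e^{\eta\xi}\big\{|v|^2+2\alpha\chi v^\top Mg+4\eta v^\top Wv+3\alpha^2|Ma|^2\big\}.$$
The last two terms in braces are $O_\psi(\gamma\zeta s^2)$, and $v^\top Mg=O_\psi(s^2)$.

Insert both bounds in (11), subtract $U=\log(s^2/F^2)$, and use $\log x\le x-1$ together with $e^{-\zeta\bar\chi}=1-\zeta\bar\chi+O(\zeta^2)$. This shows that we may take
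$$Y_U=-\bar\chi\,\frac{|v|^2}{s^2}+2\sqrt d\,\frac{\chi\,v^\top Mg}{s^2}+O_\psi(\gamma(1+\rho)).$$
The norm bounds follow.

Now suppose the state is regular. If $|v|\ge100\alpha\tau$, Proposition 2(b) shows that the first term has mean at most $-|v|^2/(10s^2)$. This case includes $|v|>F$, because $\alpha\tau\le\gamma F$. In the other case, $|v|^2/s^2\lesssim\gamma^2$. So the mean of the first term is at most $-\mathbf 1\{|v|>F\}/20+C\gamma^2$.

For the second term, by (8) it suffices to show that $\mathbb E[\chi^\circ v^\top Mg^\circ]\le0$. By (7), this expectation equals
$$2\sum_j\mu_j\,\mathbb E\big[v_ja_j\,\mathsf N(-v^\top a/|Ma|)\,\mathbf 1\{p(a)<0\}\big].$$
Changing the sign of $a_j$ preserves $|Ma|$ and $a^\top Ma$. The factor multiplying $v_ja_j$ is therefore at least as large when $v_ja_j<0$ as for the opposite sign of $a_j$. Each summand is nonpositive, which proves the second line of (5).

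**The potential $\Psi$.** Lemma 2 and (9) give $\tau'\le\tau e^{\zeta\bar\chi+J}$, where
$$0\le J=h+\eta\xi+2\eta\operatorname{tr}(MW)/\tau=O_\psi(\gamma\zeta(1+\rho)).$$
We claim that
$$\Psi'-\Psi\le J+\frac{-(\Delta-\Delta')+\theta\tau(e^{\zeta\bar\chi}-1)}{D}.\tag{12}$$
To see this, take $e^J$ out of the logarithm, apply $\log x\le x-1$, and recall that $\Delta'\le\Delta$. If $\Delta\le L^{-2}$, this gives (12) directly. If $\Delta>L^{-2}$, then $L^2\ge1/D$, and the term $L^2(\Delta'-\Delta)$ supplies the required decrease.

Put $\omega=\theta\tau/D\le1$ and $y=\min\{20,\,c_1\ell/(\zeta D)\}$. Since $c_1\alpha^2\tau/(\zeta D)=20\omega$, we have $y\ge20\omega$. By (12) we may take
$$Y_\Psi=-y\mathbf 1\{\Delta-\Delta'\ge c_1\ell\}+\omega\bar\chi+O_\psi(\gamma(1+\rho)),$$
which satisfies the norm bounds.

Suppose the state is regular.

- If $\mathbb E\chi>1/8$, Proposition 2(c) bounds the mean of the first two terms by $-y/10+\omega\le-y/20$.
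- If $\mathbb E\chi\le1/8$, that mean is at most $-3\omega/40$. Proposition 2(b) then gives $\ell\le101\alpha^2\tau$, so $y\le2020\,\omega$.

In both cases $\mathbb EY_\Psi\le-cy+C\gamma$. It remains to prove that $y\gtrsim\beta$ when $|v|\le F$.

Strong convexity gives $|m-x^\star|\le\sqrt{2\Delta}$. Hence $\nabla^2f\succeq\nabla^2f(m)/(1+L\sqrt{2\Delta})$ on the segment from $m$ to $x^\star$. Minimizing the resulting quadratic lower bound for $f(x^\star)$ gives
$$\frac{|v|^2}{\mu_d}\ge v^\top M^{-1}v\ge\frac{2\Delta}{1+L\sqrt{2\Delta}}\ge\frac12\min(\Delta,L^{-2}).$$
If $\omega\ge1/2$, then $y\ge10$. Otherwise $D\le2\min(\Delta,L^{-2})\le4|v|^2/\mu_d$, and
$$\frac{c_1\ell}{\zeta D}\ge\frac{c_1\sqrt d\,\mu_d}{4|v|}\ge\frac{c_1\beta}4.$$
This proves the third line of (5). ∎

### B.4 Proof of Proposition 4

Here the state is arbitrary. We first find an absolute constant $c_2\in(0,1)$ such that
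$$\mathbb P\big(\chi=1,\ \Delta-\Delta'<c_2\alpha^2u/\sqrt d\big)\le1/40.\tag{13}$$
For $k\in(0,1/2)$, put $t=k/\sqrt d$ and $c_2=k^2/4$. Define
$$\mathcal K=\{x:f(m+\alpha Ax)<f(m)\},\qquad \mathcal K_1=\{x:f(m+\alpha Ax)\le f(m)-c_2\alpha^2u/\sqrt d\}\subset\mathcal K.$$
For $x\in\mathcal K$, strong convexity gives
$$f(m+(1-t)\alpha Ax)\le f(m)-t(1-t)\alpha^2|Ax|^2/2.$$
Thus $(1-t)x\in\mathcal K_1$ whenever $x\in\mathcal K$ and $|Ax|^2\ge ku$.

Lemma 1(b) gives $\mathbb P(|Aa|^2<ku)\lesssim k^{3/8}$. The Kullback–Leibler divergence between the laws of $(1-t)a$ and $a$ is $\lesssim dt^2=k^2$. By Pinsker's inequality,
$$\mathbb P(a\in\mathcal K_1)\ge\mathbb P((1-t)a\in\mathcal K_1)-Ck\ge\mathbb P(a\in\mathcal K)-Ck^{3/8}.$$
The event in (13) requires $a$ or $-a$ to lie in $\mathcal K\setminus\mathcal K_1$. So (13) holds for a small absolute $k$.

Lemma 2 gives $u'\le u\exp\{\zeta\bar\chi+O_\psi(\eta)\}$, and hence
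$$\mathbb Eu'\le u\{1+\zeta(\mathbb E\chi-1/5+C\gamma)\}.$$
Put $\theta_1=c_2\gamma/(20\sqrt d)$. If $\mathbb E\chi\le1/8$, then $\mathbb Eu'\le(1-\zeta/20)u$. If $\mathbb E\chi>1/8$, then $\mathbb Eu'\le(1+\zeta)u$, and (13) gives $\mathbb E(\Delta-\Delta')\ge2\theta_1\zeta u$. In both cases,
$$\mathbb E[\Delta'+\theta_1u']\le\Delta+\theta_1u-\theta_1\zeta u/20.$$
Summing over the iterations yields $\sum_n\mathbb Eu_n\le20\mathcal E_0/(\theta_1\zeta)$. ∎

### B.5 Proof of Theorems 1 and 2

**Combined drift.** With $c,C$ as in (5), set $k_1=1+C/c$, $k_2=C^2/(2c^2)$ and $\bar\kappa=(2C/c)^2$. Define
$$V=\frac{\sqrt d}\eta K+\frac{k_1}\zeta U\ge0,\qquad \Phi=V+\frac{k_2}\zeta\Psi,\qquad \mathcal S=\{\kappa\le\bar\kappa,\ |v|\le F\}.$$
The increments of $V$ and $\Phi$ are bounded above by $Y_V=Y_K+k_1Y_U$ and $Y_\Phi=Y_V+k_2Y_\Psi$.

We have $C\sqrt\beta\le c/2+k_2c\beta$ and $\sqrt\beta\le\min(1,\nu/\sqrt\kappa)$. Put $c_0=c/4$. For $\gamma_0$ small, (5) shows that $\mathbb EY_\Phi\le-c_0$ in every regular state, and that $\mathbb EY_V\le-c_0$ in every regular state outside $\mathcal S$.

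Let $\lambda=c'/d$ with $c'$ a small absolute constant. In a regular state, both variables satisfy $\mathbb Ee^{2\lambda|Y|}\le2$. If also $\mathbb EY\le-c_0$, then
$$\mathbb Ee^{\lambda Y}\le1-\lambda c_0+\sqrt2\,\lambda^2\|Y\|_4^2\le e^{-3\lambda c_0/4}.\tag{14}$$

Write $Y_{V,k}$ and $Y_{\Phi,k}$ for these variables at iteration $k$. The irregular iterations contribute at most
$$Z=\sum_{k\ge0}\mathbf 1\{\rho_k>1\}\,(|Y_{V,k}|+|Y_{\Phi,k}|+c_0).$$
By Propositions 3 and 4,
$$\mathbb EZ\lesssim\sqrt d\sum_k\mathbb E\rho_k^2=\sqrt d\,L^2\eta^{-2}\sum_k\mathbb Eu_k\lesssim_\gamma d^5L^2\mathcal E_0.$$

**Proof of Theorem 1.** Let $\hat Y_k=Y_{\Phi,k}$ if state $k$ is regular, and $\hat Y_k=-c_0$ otherwise. By (14), the process $\exp\{\lambda\sum_{k<n}(\hat Y_k+c_0/2)\}$ is a supermartingale. Apply the maximal inequality to it and Markov's inequality to $Z$. We obtain an event $\Omega_0$ of probability at least $1-2\delta/3$ on which $Z\le3\mathbb EZ/\delta$ and
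$$\Phi_n\le\Phi_0-c_0n/2+\lambda^{-1}\log(3/\delta)+Z\qquad\text{for all }n.$$
Since $V_n\ge0$, this implies
$$\Psi_n\le\Psi_0+\frac{\zeta}{k_2}\big\{V_0-c_0n/2+\lambda^{-1}\log(3/\delta)+Z\big\}.$$
Now $V_0\lesssim_\gamma d^2\log(2\kappa_0)+dU_0$, so (3) gives (4) on $\Omega_0$. Letting $\delta\to0$ gives the almost sure statement. ∎

**Proof of Theorem 2.** Put $n_1=n_0+dL^2\mathcal E_0/(c_\gamma\eta^2)\lesssim_\gamma n_0$. On $\Omega_0$, inequality (4) gives $L^2\mathcal E_k\le\eta^2$ for $k\ge n_1$. All these states are therefore regular.

Let $\check Y_k=Y_{V,k}$ if state $k$ is regular and outside $\mathcal S$, and $\check Y_k=-c_0$ otherwise. For $0\le j<n$, define
$$\Sigma_j=Y_{V,j}\mathbf 1\{\rho_j\le1\}+\sum_{k=j+1}^{n-1}(\check Y_k+c_0/2).$$
By (14), $\sum_j\mathbb Ee^{\lambda\Sigma_j}\le2\sum_{i\ge0}e^{-\lambda c_0i/4}\lesssim d$. Hence $\max_j\Sigma_j\le Cd\log(2d/\delta)$ with probability at least $1-\delta/3$. We work on the intersection of this event with $\Omega_0$.

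Let $j$ be the last index below $n$ at which the state is in $\mathcal S$, with $j=0$ if there is none. Then
$$V_n\le V_j+\Sigma_j-c_0(n-1-j)/2+Z\,\mathbf 1\{j<n_1\}.$$
On $\mathcal S$ we have $V\lesssim_\gamma d^2$. If $j\ge n_1$, it follows that $V_n\lesssim_\gamma d^2+d\log(1/\delta)$. If $j<n_1$, then $V_j+Z\lesssim_\gamma n_0$. The negative term absorbs this once $n\ge C'_\gamma n_0$, so the same bound on $V_n$ holds. Consequently,
$$\log\kappa_n\le\eta d^{-1/2}V_n\lesssim_\gamma1+d^{-1}\log(1/\delta).$$
Finally, $L|m_n-x^\star|\le L\sqrt{2\mathcal E_n}\le1$. Replacing $\nabla^2f(m_n)$ by $\nabla^2f(x^\star)$ therefore multiplies the condition number by at most $4$. ∎

## Appendix C. Proof of Theorem 3

Once its internal randomness is fixed, the algorithm has at most $3^n$ possible outputs. It is thus enough to choose $f$ at random and bound the probability that one fixed output succeeds.

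(a) Take $x^\star$ uniform in the unit ball. Success requires $|\hat x-x^\star|\le\sqrt\varepsilon$, which has probability at most $\varepsilon^{d/2}$.

(b) Let $k=\lfloor d/2\rfloor$. Take $B$ uniform in the operator-norm ball of radius $\varrho=\kappa^{1/4}/2$ in $\mathbb R^{(d-k)\times k}$, and set
$$T_B=\begin{pmatrix}I&0\\B&I\end{pmatrix},\qquad H=T_B^\top T_B.$$
Since $T_B^{-1}=T_{-B}$, we have $\|B\|^2\le\operatorname{cond}(T_B)\le(1+\|B\|)^2$. In particular, $\operatorname{cond}(H)\le\kappa$.

Suppose that $\hat A$ succeeds for both $B$ and $B'$. Then $T_{B-B'}=(T_B\hat A)(T_{B'}\hat A)^{-1}$ has condition number at most $\kappa_*$, so $\|B-B'\|\le\sqrt{\kappa_*}$. Comparing volumes, a fixed output succeeds with probability at most
$$(\sqrt{\kappa_*}/\varrho)^{k(d-k)}\le\kappa^{-\lfloor d^2/4\rfloor/8}.\qquad∎$$

## Appendix D. Technical lemmas

**Lemma 1.** *Let $a,b$ be independent standard Gaussian vectors in $\mathbb R^d$, $d\ge2$, and let $v\in\mathbb R^d$.*

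*(a) For $P\succeq0$, $\operatorname{tr}(PW)=O_\psi(\operatorname{tr}P)$. Moreover, $\xi=O_\psi(1)$.*

*(b) For any nonzero $d\times d$ matrix $P$, $\mathbb E|v+Pb|^{-3/4}\lesssim\|P\|_{\rm F}^{-3/4}$.*

*(c) For $M\succ0$, $\mathbb E|v+Mb|^{-1}\lesssim(\sqrt d\,\mu_dF)^{-1/2}$.*

*(d) For a nonzero polynomial $p$ of degree at most two, $\mathbb P(|p(a)|\le t\|p(a)\|_2)\lesssim\sqrt t$ for all $t>0$. Consequently, $\mathbb E|p(a)|^{-3/8}\lesssim\|p(a)\|_2^{-3/8}$.*

*Proof.* (a) Diagonalize $P$ and apply the triangle inequality for $\|\cdot\|_\psi$. Next, $\mathbb Ee^{R/4}=2^d$, and $R/8\le R/4-d$ when $R>8d$. Hence $\mathbb Ee^{\xi/8}\le1+(2/e)^d\le2$.

(b) Anderson's inequality (Anderson, 1955) gives $\mathbb P(|v+Pb|\le t)\le\mathbb P(|Pb|\le t)$ for every $t$. So we may take $v=0$, here and in (c). In distribution, $|Pb|^2/\|P\|_{\rm F}^2$ is a convex combination of the $b_j^2$. The claim follows from the convexity of $x^{-3/8}$ and from $\mathbb E|b_1|^{-3/4}<\infty$.

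(c) Since $|Mb|\ge\mu_d|b|$, Hölder's inequality gives
$$\mathbb E|Mb|^{-1}\le\mu_d^{-1/2}(\mathbb E|Mb|^{-3/4})^{2/3}(\mathbb E|b|^{-3/2})^{1/3}.$$
Use (b) and $\mathbb E|b|^{-3/2}=2^{-3/4}\Gamma(d/2-3/4)/\Gamma(d/2)\lesssim d^{-3/4}$.

(d) The first bound is the inequality of Carbery and Wright (2001) for degree two. Integrating it gives the second. ∎

**Lemma 2.** *Assume A2. For either value of $S$, we have $\pm G\preceq W$ and $\|G\|\le R$. If $\eta R\le1$, then $e^{\pm\eta G}\preceq I\pm\eta G+\eta^2RW$. In all cases,*
$$e^{\eta G}\preceq e^{\eta\xi}\big(I+2\eta\mathbf 1\{R\le8d\}W\big).$$

*Proof.* The first two claims follow from $W\pm G=(a\pm Sb)(a\pm Sb)^\top$. The Cauchy–Schwarz inequality gives $|Gx|^2\le R\,x^\top Wx$, that is, $G^2\preceq RW$. The third claim now follows from $e^x\le1+x+x^2$ on $[-1,1]$. For the last claim, use the third when $R\le8d$, and use $\|G\|\le R=\xi$ otherwise. ∎
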